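# Set-Limited Operators: Interior-Point Methods Without a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's definition of a set-limited function and his greedy path-following method use the derivatives of the function, but never its values. We ask whether anything is gained if the gradient is replaced by a self-concordant monotone operator with no potential. The method and its complexity bound survive this change, and the best parameter of a set can drop by an unbounded factor. We give a convex body in $\mathbb R^{n+1}$ with an explicit operator of parameter $33$, on which every proper set-limited function, and hence every self-concordant barrier, has parameter at least $10^{-8}n^{1/4}$. More generally, consider the epigraphs of $\frac12\|x\|^2+\phi(x)$, where $\phi$ is a convex $C^3$-function on $\mathbb R^n$ with first and third derivatives bounded by $L$ and $H$. If $\chi=LH$ lies in $[1,\sqrt n]$, the worst-case optimal parameter is of order $\chi^2$ for operators and of order $\chi^{3/2}n^{1/4}$ for functions.

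**Keywords** Convex optimization · Interior-point methods · Self-concordant barriers · Monotone operators · Lower bounds

**Mathematics Subject Classification** 90C25 · 90C51

## 1 Introduction

**Motivation** In the theory of Nesterov and Nemirovskii [9], a convex set $Q$ is described by a self-concordant function $F$ satisfying

$$\langle\nabla F(x),h\rangle^2\le\nu\langle\nabla^2F(x)h,h\rangle. \tag{1}$$

Path-following methods then halve their error bound in $O(\sqrt\nu)$ Newton steps. Much effort has therefore gone into finding the smallest $\nu$ for a given set. For sets with no straight lines, it never exceeds the dimension [3]. Lower bounds have been derived from recession directions [7, 9], cross-ratios [2], random walks [1], and partial minimization [10].

In [8], Nesterov showed that (1) can be replaced by a weaker condition,

$$\langle\nabla F(x),y-x\rangle\le\varkappa,\qquad x\in\operatorname{int}Q,\ y\in Q. \tag{2}$$

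He called self-concordant functions with this property *proper set-limited*. Condition (2) says that $\frac1\varkappa\nabla F(x)$ selects a point in the polar of $Q-x$. The method of [8] inverts this selection along a ray, and its rate is derived from the decrease of the objective. The values of $F$ play no role. This raises a question: *does the selection have to be a gradient, and what does this requirement cost?*

We show that it need not be a gradient, and that the cost can be unbounded. We work with the epigraphs of functions

$$f(x)=\tfrac12\|x\|^2+\phi(x),\qquad x\in\mathbb R^n, \tag{3}$$

where $\phi$ is convex and $C^3$, with first and third derivatives bounded by $L$ and $H$. Regularized logistic regression is an example. For $\chi=LH\in[1,\sqrt n]$, we determine the worst-case optimal parameters up to absolute constants.

| Description of the epigraph | Order of the parameter |
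|---|---|
| Self-concordant barrier | $\chi^{3/2}n^{1/4}$ |
| Proper set-limited function | $\chi^{3/2}n^{1/4}$ |
| Proper set-limited operator | $\chi^2$ |

The operator in the last row is given by a one-line formula in $f$ and $\nabla f$.

Self-concordant monotone operators were introduced in Chapter 7 of [9] for solving variational inequalities. There the nonsymmetric part comes from the data of the problem, and the feasible set is still described by a barrier function. We are not aware of an earlier example in which an operator describes a set better than every function does. Our analysis of the method adapts the argument of [8]. The new parts are the constructions in Sect. 4 and the lower bounds in Sect. 5.

The closest lower bounds are those of Bubeck, Cohen, Lee and Li [1], who average a barrier over random points of an $\ell_p$-ball and use its growth at second order. Our functions are almost quadratic, so we cancel the second-order terms by comparing product distributions with equal means and variances. This device is due to Lindeberg [4]. The obstruction that it detects is of the type found by Nemirovskii and Semenov [6] for smooth approximation in Hilbert space.

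Our comparison concerns the parameters, and hence the standard complexity guarantees. We prove no lower bound on the number of steps of a particular method. The constants are crude, so the separation is an asymptotic statement.

**Contents** In Sect. 2, we define proper set-limited operators and check that they give no gain for the nonnegative orthant or the semidefinite cone. Section 3 extends the greedy path-following method to them. In Sect. 4, we construct an operator and a barrier for the epigraph of (3). In Sect. 5, we prove the matching lower bounds.

**Notation and Generalities** The space $\mathbb E$ is real and finite-dimensional, and $\langle g,x\rangle$ is the pairing of $g\in\mathbb E^*$ with $x\in\mathbb E$. On $\mathbb R^n$, we write $\|\cdot\|$ for the Euclidean norm and for the induced norms of multilinear forms. Coordinates are denoted by $x^{(i)}$ and expectations by $\mathbf E$. The set $Q\subseteq\mathbb E$ is always closed and convex, with nonempty interior.

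A convex $C^3$-function $F$ on $\operatorname{int}Q$ is *self-concordant* if it tends to infinity at the boundary and $|D^3F(x)[h]^3|\le2\|h\|_x^3$, where $\|h\|_x^2=\langle\nabla^2F(x)h,h\rangle$. It is a *$\nu$-self-concordant barrier* if (1) also holds. We use three standard facts from [7].

- $|D^3F(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x$ (Lemma 4.1.2).
- If $\|y-x\|_x<1$, then $y\in\operatorname{int}Q$ (Theorem 4.1.5).
- A $\nu$-self-concordant barrier satisfies (2) with $\varkappa=\nu$ (Theorem 4.2.4).

## 2 Set-Limited Operators

Let $V:\operatorname{int}Q\to\mathbb E^*$ be a monotone $C^2$-operator. Its Jacobian $V'(x)$ need not be self-adjoint, but it defines a Euclidean seminorm

$$\|h\|_x=\langle V'(x)h,h\rangle^{1/2}.$$

**Definition 2.1** The operator $V$ is *$\varkappa$-set-limited* for $Q$ if

$$\langle V(x),y-x\rangle\le\varkappa,\qquad x\in\operatorname{int}Q,\ y\in Q. \tag{4}$$

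**Definition 2.2** A set-limited operator is *proper* if

$$|\langle V''(x)[h_1,h_2],h_3\rangle|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x \tag{5}$$

for all $x\in\operatorname{int}Q$ and $h_1,h_2,h_3\in\mathbb E$, and the quadratic forms $\|\cdot\|_{x_j}^2$ are unbounded along every sequence $x_j$ converging to a boundary point of $Q$.

The conditions of Definition 2.2 are those of strong self-concordance in Chapter 7 of [9]. By the facts listed above, the gradient of a proper $\varkappa$-set-limited function is a proper $\varkappa$-set-limited operator. The following estimates are standard, and we include a proof for completeness.

**Lemma 2.1** *Let $V$ be proper, $x\in\operatorname{int}Q$, $y=x+h$, and $R=\|h\|_x$. If $y\in\operatorname{int}Q$, then*

$$\langle V(y)-V(x),h\rangle\ge\frac{R^2}{1+R}. \tag{6}$$

*If $R<1$, then $y\in\operatorname{int}Q$ and*

$$|\langle V(y)-V(x)-V'(x)h,u\rangle|\le\Big(\frac R{1-R}\Big)^2\|u\|_y,\qquad u\in\mathbb E. \tag{7}$$

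*Proof* Consider $s\ge0$ such that $x_s=x+sh\in\operatorname{int}Q$. By (5), the function $(\|h\|_{x_s}^2+\epsilon)^{-1/2}$ is $1$-Lipschitz in $s$ for every $\epsilon>0$. Hence $\|h\|_{x_s}\ge R/(1+sR)$, and $\|h\|_{x_s}\le R/(1-sR)$ if $sR<1$. Integrating the square of the first bound gives (6).

Let $R<1$ and $s\le1$. Then $\big|\frac d{ds}\|u\|_{x_s}^2\big|\le\frac{2R}{1-sR}\|u\|_{x_s}^2$, so

$$(1-sR)\|u\|_x\le\|u\|_{x_s}\le\frac{\|u\|_x}{1-sR}.$$

The forms stay bounded, and thus the segment $[x,y]$ does not reach the boundary. By Taylor's formula, the left-hand side of (7) is at most

$$\int_0^1\frac{2(1-s)R^2}{(1-sR)^3}\,ds\cdot\|u\|_x=\frac{R^2}{1-R}\|u\|_x\le\frac{R^2}{(1-R)^2}\|u\|_y.\qquad\square$$

In particular, if $Q$ contains no straight line, then $\|\cdot\|_x$ is a norm and $V'(x)$ is invertible. We then denote the dual norm by $\|\cdot\|_x^*$.

The usual calculus follows from the Cauchy–Schwarz inequality and Lemma 2.1.

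- If $V_i$ is proper and $\varkappa_i$-set-limited for $Q_i$, $i=1,2$, and the interiors of these sets intersect, then $V_1+V_2$ is proper and $(\varkappa_1+\varkappa_2)$-set-limited for $Q_1\cap Q_2$.
- If $V$ is proper for $Q$ and the image of $y\mapsto Ay+b$ meets $\operatorname{int}Q$, then $A^*V(Ay+b)$ is proper for the preimage of $Q$, with the same parameter.

The classical lower bound for barriers (Theorem 4.3.1 in [7]) also carries over, together with its proof.

**Lemma 2.2** *Let $V$ be proper and $\varkappa$-set-limited, let $x\in\operatorname{int}Q$, and let $p_1,\dots,p_k$ be recession directions of $Q$. Suppose that positive numbers $a_i,b_i$ satisfy $x-b_ip_i\notin\operatorname{int}Q$ and $x-\sum_ia_ip_i\in Q$. Then $\varkappa\ge\sum_ia_i/b_i$.*

*Proof* By (4), $\langle V(y),p_i\rangle\le0$ at every interior point $y$. Apply (6) with $h=sp_i$ and let $s\to\infty$. We get $-\langle V(x),p_i\rangle\ge\|p_i\|_x\ge1/b_i$. Now use (4) with $y=x-\sum_ia_ip_i$. $\square$

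Thus $\varkappa\ge n$ for $\mathbb R^n_+$ and for the cone of positive semidefinite $n\times n$ matrices. The logarithmic barriers of these cones remain optimal among operators.

## 3 Greedy Path-Following Without a Potential

Consider the problem

$$c_*=\min_{x\in Q}\langle c,x\rangle. \tag{8}$$

In this section, $c\ne0$, the set $Q$ contains no straight line, and the minimum is attained at $x^*$. Let $V$ be a proper $\varkappa$-set-limited operator for $Q$.

> **Greedy Path-Following Method for an Operator**
>
> **Initialization.** Take $x_0\in\operatorname{int}Q$, $t_0=0$, $\beta=\frac1{16}$, $\gamma=\frac{11}{80}$.
>
> **Iteration $k\ge0$.** Compute $\sigma_k=\langle c,[V'(x_k)]^{-1}c\rangle^{1/2}$ and
> $$t_{k+1}=t_k+\frac\gamma{\sigma_k},\qquad x_{k+1}=x_k-[V'(x_k)]^{-1}\big(V(x_k)-V(x_0)+t_{k+1}c\big). \tag{9}$$

For $V=\nabla F$, this is the method of [8]. In general, $\sigma_k$ can be smaller than $\|c\|_{x_k}^*$, and it is $\sigma_k$ that measures the progress. Put $e_k=V(x_k)-V(x_0)+t_kc$.

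**Lemma 3.1** *For all $k\ge0$, we have $x_k\in\operatorname{int}Q$ and*

$$\|e_k\|_{x_k}^*\le\beta,\qquad\langle c,x_k-x_{k+1}\rangle\ge(\gamma-\beta)\sigma_k. \tag{10}$$

*Proof* We have $e_0=0$. Suppose that $x_k\in\operatorname{int}Q$ and $\|e_k\|^*_{x_k}\le\beta$, and let $J=V'(x_k)$. For every $g\in\mathbb E^*$,

$$\|J^{-1}g\|_{x_k}^2=\langle g,J^{-1}g\rangle=\|(J^*)^{-1}g\|_{x_k}^2.$$

In particular, $\|J^{-1}g\|_{x_k}\le\|g\|_{x_k}^*$. Therefore the step $h=-J^{-1}(e_k+\gamma c/\sigma_k)$ satisfies $\|h\|_{x_k}\le\beta+\gamma=\frac15$, and $x_{k+1}\in\operatorname{int}Q$. Since $e_{k+1}=V(x_{k+1})-V(x_k)-Jh$, inequality (7) gives $\|e_{k+1}\|^*_{x_{k+1}}\le\frac1{16}$. Finally,

$$-\langle c,h\rangle=\gamma\sigma_k+\langle e_k,(J^*)^{-1}c\rangle\ge(\gamma-\beta)\sigma_k.\qquad\square$$

**Theorem 3.1** *Let $\kappa_0=3\varkappa+\langle V(x_0),x_0-x^*\rangle$ and $N=\lceil10\sqrt{\kappa_0}\,\rceil$. Then, for all $k\ge1$,*

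$$\langle c,x_k\rangle-c_*\le\frac{\kappa_0}{t_k}\le8\kappa_0\sigma_0\,2^{-\lfloor(k-1)/N\rfloor}. \tag{11}$$

*Proof* Put $u=x^*-x_k$ and $R=\|u\|_{x_k}$. Since $x^*$ is a boundary point, $R\ge1$. For $y=x_k+\frac12u$, inequalities (4) and (6) give

$$\langle V(x_k),u\rangle\le\langle V(y),u\rangle-\frac{R^2}{2+R}\le2\varkappa-\frac R3.$$

Consequently,

$$t_k\langle c,x_k-x^*\rangle=\langle V(x_k)-e_k-V(x_0),u\rangle\le2\varkappa+\langle V(x_0),x_k-x^*\rangle\overset{(4)}\le\kappa_0.$$

By (10), it follows that $\sum_{i=k}^{k+N-1}\sigma_i\le\frac{\kappa_0}{(\gamma-\beta)t_k}$. As $\gamma(\gamma-\beta)>\frac1{100}$, the Cauchy–Schwarz inequality yields

$$t_{k+N}-t_k=\sum_{i=k}^{k+N-1}\frac\gamma{\sigma_i}\ge\frac{\gamma(\gamma-\beta)N^2}{\kappa_0}\,t_k\ge t_k.$$

Together with $t_1=\gamma/\sigma_0\ge1/(8\sigma_0)$, this proves (11). $\square$

So, as in [8], a starting point with $\kappa_0=O(\varkappa)$ halves the error bound every $O(\sqrt\varkappa)$ steps. No bound on the skew part of $V'$ is needed.

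## 4 Epigraphs of Regularized Lipschitz Functions

Denote by $\mathcal F_n(\chi)$ the class of functions (3) in which $\phi$ is convex and $C^3$, and, for some $L,H>0$ with $LH=\chi$,

$$\|\nabla\phi(x)\|\le L,\qquad\|D^3\phi(x)\|\le H,\qquad x\in\mathbb R^n. \tag{12}$$

For a unit vector $u$, put $g(s)=\langle\nabla\phi(x+su),u\rangle$. Then $2L\ge g(L)-g(-L)\ge2Lg'(0)-HL^2$. Hence

$$I\preceq\nabla^2f(x)\preceq\Lambda I,\qquad\Lambda=2+\tfrac12\chi. \tag{13}$$

Let $\mathcal E_f=\{z=(\tau,x):\tau\ge f(x)\}$ and $r=r(z)=\tau-f(x)$. For an interior point $z$ and a direction $h=(h^\tau,h^x)$, define

$$\alpha=\frac{Dr(z)[h]}r,\qquad\xi=\frac{h^x}{\sqrt r},\qquad|h|_z=(\alpha^2+\|\xi\|^2)^{1/2}. \tag{14}$$

The third derivative of $-\ln r$ contains the term $D^3\phi/r$. In the norm $|\cdot|_z$, this term can be as large as $H\sqrt r$. So the difficulty lies far from the boundary, where the influence of $\phi$ has to be switched off.

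### 4.1 Explicit Operator

With an operator, this can be done by damping $\nabla\phi$. Define

$$W(z)=\left(-\frac1r,\ \ \frac{\nabla f(x)}r-\frac{\nabla\phi(x)}{r+L^2}\right). \tag{15}$$

**Theorem 4.1** *Let $f\in\mathcal F_n(\chi)$ and $M=\frac{16}9(3+\chi)^2$. Then $V=MW$ is a proper set-limited operator for $\mathcal E_f$ with*

$$\varkappa=2(3+\chi)^2.$$

*Proof* For directions $h_1,h_2,h_3$, define $\alpha_i$ and $\xi_i$ by (14), and put

$$\theta=\frac r{r+L^2},\qquad\pi_i=\frac{\langle\nabla\phi(x),h_i^x\rangle}{r+L^2},\qquad S=\frac1rD^3\phi(x)[h_1^x,h_2^x,h_3^x],$$

$$A_{ij}=\langle\nabla^2\phi(x)\xi_i,\xi_j\rangle,\qquad B_{ij}=\langle\nabla^2f(x)\xi_i,\xi_j\rangle.$$

We omit the index when there is only one direction. Since $2L\sqrt r\le r+L^2$, we have $|\pi_i|\le\frac12\|\xi_i\|$. Also, $\langle W,h\rangle=-\alpha-\pi$.

If $z+h\in\mathcal E_f$, then strong convexity of $f$ gives $0\le r(z+h)\le r(1+\alpha-\frac12\|\xi\|^2)$. Therefore

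$$\langle W,h\rangle\le1-\tfrac12\|\xi\|^2+\tfrac12\|\xi\|\le\tfrac98.$$

This proves (4) with $\varkappa=\frac98M$.

Let $D_j$ denote differentiation along $h_j$. Then

$$D_j\alpha_i=-\alpha_i\alpha_j-B_{ij},\qquad D_j\pi_i=\theta(A_{ij}-\pi_i\alpha_j),\qquad D_j\theta=\theta(1-\theta)\alpha_j,$$

$$D_2A_{13}=S-\alpha_2A_{13},\qquad D_2B_{13}=S-\alpha_2B_{13}.$$

Thus $\langle W'h_1,h_3\rangle=\alpha_1\alpha_3+B_{13}-\theta A_{13}+\theta\alpha_1\pi_3$. Only the last term is nonsymmetric. In particular,

$$\langle W'h,h\rangle\ge\alpha^2+\|\xi\|^2-\tfrac12|\alpha|\,\|\xi\|\ge\tfrac34|h|_z^2. \tag{16}$$

So $W$ is monotone. For $h=(1,0)$, we have $\langle W'h,h\rangle=r^{-2}$, which tends to infinity at the boundary.

One more differentiation gives

$$\begin{aligned}\langle W''[h_1,h_2],h_3\rangle={}&-2\alpha_1\alpha_2(\alpha_3+\theta^2\pi_3)-B_{12}(\alpha_3+\theta\pi_3)\\&-\alpha_1(B_{23}-\theta^2A_{23})-\alpha_2(B_{13}-\theta^2A_{13})\\&+(1-\theta)S.\end{aligned}$$

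Let $|h_i|_z=1$ for all $i$. Then $|\alpha_3|+|\pi_3|\le\frac{\sqrt5}2$. By (13) and the Cauchy–Schwarz inequality, the absolute values of the first two lines are at most $\frac{\sqrt5}2\Lambda$ and $\Lambda$. The third is bounded by $\frac{L^2H\sqrt r}{r+L^2}\le\frac\chi2$. The sum of these bounds does not exceed $\sqrt3(3+\chi)$. Hence

$$|\langle V''[h_1,h_2],h_3\rangle|\le\sqrt3(3+\chi)M=2\big(\tfrac34M\big)^{3/2}\overset{(16)}\le2\|h_1\|_z\|h_2\|_z\|h_3\|_z.\qquad\square$$

The same estimates give $\langle V,h\rangle^2\le\frac53M\langle V'h,h\rangle$. So $V$ also satisfies the analogue of (1) with a dimension-free constant, and the gain over barriers comes from dropping the potential.

By the calculus of Sect. 2, each constraint of this type contributes $2(3+\chi)^2$ to the parameter of a strictly feasible problem, regardless of its dimension.

For minimizing $f$ itself, a good starting point is explicit. If $x_0$ is not optimal, take $z_0=(f(x_0)+\|\nabla f(x_0)\|^2,x_0)$. Since $\|x_0-x^*\|\le\|\nabla f(x_0)\|$, the direction $h=z_0-z^*$ has $\alpha\ge0$ and $\|\xi\|\le1$ at $z_0$. Thus $\langle V(z_0),z_0-z^*\rangle\le M/2$ and $\kappa_0\le4\varkappa$.

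### 4.2 Self-Concordant Barrier

To obtain a function, we replace $\phi$ far from the boundary by smoother functions with nearly the same values. We build them from the Moreau envelope [5] and Gaussian averaging.

**Lemma 4.1** *Let $\phi$ be convex and $L$-Lipschitz on $\mathbb R^n$. For every $b>0$, there is a convex $C^\infty$-function $\psi$ with*

$$\phi-b\le\psi\le\phi,\qquad\|\nabla\psi\|\le L,\qquad\nabla^2\psi\preceq\frac{L^2}bI,\qquad\|D^3\psi\|\le\frac{L^3\sqrt n}{b^2}. \tag{17}$$

*Proof* Put $K=L^2/b$ and $m(x)=\min_y\{\phi(y)+\frac K2\|y-x\|^2\}$. This function is convex and $L$-Lipschitz, its gradient is $K$-Lipschitz, and $\phi-\frac b2\le m\le\phi$. For a standard Gaussian vector $\zeta$ and $s=b/(L\sqrt n)$,

$$0\le\mathbf E\,m(x+s\zeta)-m(x)\le\tfrac12Kns^2=\tfrac b2.$$

Hence $\psi(x)=\mathbf E\,m(x+s\zeta)-\frac b2$ has the first three properties. The Hessian of $m$ exists almost everywhere, and differentiation of the Gaussian density gives

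$$D^3\psi(x)[u_1,u_2,u_3]=\tfrac1s\,\mathbf E\big[\langle\nabla^2m(x+s\zeta)u_1,u_2\rangle\langle\zeta,u_3\rangle\big].$$

So $\|D^3\psi\|\le K/s$, which is the last property. $\square$

**Theorem 4.2** *If $f\in\mathcal F_n(\chi)$ and $1\le\chi\le\sqrt n$, then $\mathcal E_f$ has a self-concordant barrier with $\nu\le C\chi^{3/2}n^{1/4}$, where $C$ is an absolute constant.*

*Proof* Put $\omega=\chi^{3/2}n^{1/4}$, so that $\omega\ge\chi^2\ge1$. Let $b_0=0$, $\psi_0=\phi$, and $H_0=H$. For $j\ge1$, let $b_j=2^{j-1}\omega/H^2\ge L^2$, and take $\psi_j$ from Lemma 4.1 with $b=b_j$. Then $\nabla^2\psi_j\preceq I$ and $\|D^3\psi_j\|\le H_j:=4^{1-j}H$.

The functions $r_j(z)=\tau-\frac12\|x\|^2-\psi_j(x)$ satisfy $r\le r_j\le r+b_j$. Fix $\bar z\in\operatorname{int}\mathcal E_f$ and define

$$G(z)=\sum_{j\ge0}[G_j(z)-G_j(\bar z)],\qquad G_j=\ln\frac{r_j+b_{j+1}}{r_j+b_j}.$$

Fix an interior point $z$ and a direction with $|h|_z=1$. Denote

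$$p_j=\frac1{r_j+b_j},\quad q_j=\frac1{r_j+b_{j+1}},\quad w_j=p_j-q_j,\quad d_j=Dr_j[h],\quad k_j=-D^2r_j[h]^2.$$

Then $r\|\xi\|^2\le k_j\le\Lambda r$, and

$$\begin{aligned}DG_j[h]&=-w_jd_j,\\D^2G_j[h]^2&=(p_j^2-q_j^2)d_j^2+w_jk_j\ \ge0,\\D^3G_j[h]^3&=-2(p_j^3-q_j^3)d_j^3-3(p_j^2-q_j^2)d_jk_j+w_jD^3\psi_j[h^x]^3.\end{aligned}$$

For $j\ge1$, we have $p_j\le1/b_j$, and the first three derivatives of $r_j$ are bounded on bounded sets, uniformly in $j$. Thus the sum over $j\ge1$ converges with three derivatives and is bounded on bounded subsets of $\mathcal E_f$. So $G$ is $C^3$ and, because of $G_0$, tends to infinity at the boundary.

Since $w_j\le\frac1{r+b_j}-\frac1{r+b_{j+1}}$, we have

$$\sum_{j\ge0}w_j\le\frac1r,\qquad\sum_{j\ge1}w_j\le\frac1{r+L^2},\qquad w_jr^{3/2}\le\frac{b_{j+1}\sqrt r}{r+b_{j+1}}\le\frac12\sqrt{b_{j+1}}.$$

Moreover, $d_0=r\alpha$ and

$$|d_j-r\alpha|\le2L\sqrt r\,\|\xi\|\le r+L^2,\qquad j\ge1. \tag{18}$$

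Therefore $p_j|d_j|\le2$ for all $j$, and $|DG[h]|\le\sum_jw_j|d_j|\le2$. Using $p_j^2-q_j^2\le2p_jw_j$ and $p_j^3-q_j^3\le3p_j^2w_j$, we obtain

$$|D^3G[h]^3|\le48+12\Lambda+\tfrac12\sum_{j\ge0}H_j\sqrt{b_{j+1}}\le72+6\chi+2\sqrt\omega\le80\sqrt\omega.$$

To bound the Hessian from below, choose $j$ with $b_j\le r<b_{j+1}$. If $j=0$, then $p_0=1/r$, $w_0\ge1/(2r)$, and $d_0=r\alpha$. If $j\ge1$, then $p_j\ge1/(3r)$ and $q_j\ge1/(5b_j)$, so $w_j=b_jp_jq_j\ge1/(15r)$. In this case $L\le\sqrt r$, and (18) gives $|d_j/r-\alpha|\le2\|\xi\|$. In both cases,

$$D^2G[h]^2\ge p_jw_jd_j^2+w_jk_j\ge\frac1{135}\Big(\frac{2d_j^2}{r^2}+9\|\xi\|^2\Big)\ge\frac{\alpha^2+\|\xi\|^2}{135}=\frac1{135}.$$

Hence $\mu G$ with $\mu=40^2\cdot135^3\,\omega$ is self-concordant and satisfies (1) with $\nu=540\mu$. $\square$

## 5 Lower Bounds

Let $\ell(s)=\ln\cosh s$, which is the logistic loss $\ln(1+e^{2s})$ up to an affine term. Its first three derivatives are bounded by one in absolute value. Throughout this section, we fix $a\in(0,1]$ and $T\in[16n,\infty]$, and put

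$$f_a(x)=\frac12\|x\|^2+a\sum_{i=1}^n\ell(x^{(i)}),\qquad Q_{a,T}=\{(\tau,x):f_a(x)\le\tau\le T\}. \tag{19}$$

Conditions (12) hold with $L=a\sqrt n$ and $H=a$, so $f_a\in\mathcal F_n(a^2\sqrt n)$. Also, $f_a(x)\le\|x\|^2$ and $\nabla^2f_a\preceq2I$.

### 5.1 Elimination of the Epigraph Variable

For gradients, the following construction is partial minimization in $\tau$.

**Lemma 5.1** *Let $V=(V_\tau,V_x)$ be a proper $\varkappa$-set-limited operator for $Q_{a,T}$, and let $\rho>0$ satisfy $\varkappa\le n\rho$. For $x\in[0,3]^n$, the equation $V_\tau(\tau,x)=-\rho$ has a unique solution $\tau_\rho(x)$, which is $C^2$ in $(\rho,x)$. Put*

$$U_\rho(x)=V_x(\tau_\rho(x),x),\qquad\delta_\rho(x)=U_\rho(x)-\rho\nabla f_a(x).$$

*Then*

$$0<\tau_\rho(x)-f_a(x)\le\varkappa/\rho, \tag{20}$$

$$\|\delta_\rho(x)\|^2\le4\rho\varkappa, \tag{21}$$

*and, for all $h\ne0$,*

$$\langle U_\rho'(x)h,h\rangle>0,\qquad|\langle U_\rho''(x)[h,h],h\rangle|\le2\langle U_\rho'(x)h,h\rangle^{3/2}. \tag{22}$$

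*Proof* Let $v(\tau)=V_\tau(\tau,x)$. By Lemma 2.1, $v'(\tau)\ge(\tau-f_a(x))^{-2}$. So $v$ is increasing and tends to $-\infty$ as $\tau\downarrow f_a(x)$. Applying (4) with the point $(f_a(x),x)$, we get

$$-v(\tau)\,(\tau-f_a(x))\le\varkappa.$$

In particular, $v>-\rho$ at $\tau=f_a(x)+2n<T$. This proves existence, uniqueness and (20). Smoothness follows from the implicit function theorem.

Let $\|u\|^2=\varkappa/\rho\le n$. Then $f_a(x+u)\le16n$, so $(f_a(x+u),x+u)\in Q_{a,T}$. By (4) and (20),

$$\langle U_\rho(x),u\rangle\le\varkappa+\rho[f_a(x+u)-f_a(x)]\le2\varkappa+\rho\langle\nabla f_a(x),u\rangle.$$

Maximizing $\langle\delta_\rho(x),u\rangle$ over such $u$ gives (21).

Finally, let $z=(\tau_\rho(x),x)$, $J=V'(z)$, $p=(1,0)$, and $\hat h=(D\tau_\rho(x)[h],h)$. Differentiating the identity $V(\tau_\rho(x),x)=(-\rho,U_\rho(x))$ twice, we obtain

$$J\hat h=(0,U_\rho'h),\qquad V''[\hat h,\hat h]+D^2\tau_\rho[h]^2\,Jp=(0,U_\rho''[h,h]).$$

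As $\langle Jp,p\rangle>0$, there is a vector $\check h=\hat h+sp$ with $\langle Jp,\check h\rangle=0$. Then

$$\|\check h\|_z^2=\langle J\hat h,\check h\rangle=\langle U_\rho'h,h\rangle=\|\hat h\|_z^2>0,\qquad\langle U_\rho''[h,h],h\rangle=\langle V''[\hat h,\hat h],\check h\rangle.$$

Now (22) follows from (5). $\square$

We use (22) only along coordinate lines.

**Lemma 5.2** *Let $g\in C^2[0,3]$ satisfy $g'>0$ and $|g''|\le2(g')^{3/2}$, and let $d=g(3)-g(0)$. Then*

$$|g(s)-2g(s+1)+g(s+2)|\le2d^{3/2},\qquad0\le s\le1. \tag{23}$$

*Proof* Put $w=g'(s+1)^{-1/2}$ and $d_\pm=|g(s+1\pm1)-g(s+1)|$. We have to bound $|d_+-d_-|$. Since $(g')^{-1/2}$ is $1$-Lipschitz, $d_\pm\ge\frac1{w(w+1)}$, and so $d\ge\frac2{w(w+1)}$.

If $w<2$, then $d>\frac13$ and $|d_+-d_-|\le d\le2d^{3/2}$. If $w\ge2$, then $d_\pm\le\frac1{w(w-1)}$ and $\frac1{(w-1)^2}\le\frac6{w(w+1)}\le3d$. Therefore

$$|d_+-d_-|\le\frac2{w(w+1)(w-1)}\le\frac d{w-1}\le2d^{3/2}.\qquad\square$$

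Let $\Gamma=\{0,1,2,3\}^n$. Write $x[i,s]$ for the point $x$ with its $i$th coordinate replaced by $s$. For $x\in\Gamma$, Lemma 5.2 applies to the function

$$g(s)=U_\rho^{(i)}(x[i,s])=\rho(s+a\tanh s)+\delta_\rho^{(i)}(x[i,s]).$$

Its increment on $[0,3]$ satisfies

$$d_\rho(i,x)\le4\rho+|\delta_\rho^{(i)}(x[i,0])|+|\delta_\rho^{(i)}(x[i,3])|. \tag{24}$$

### 5.2 Operators

**Theorem 5.1** *Every proper set-limited operator for $Q_{a,T}$ has $\varkappa\ge10^{-8}na^4$.*

*Proof* Let $\rho=10^{-4}a^2$, and suppose that $\varkappa<10^{-8}na^4=n\rho^2$. Then Lemma 5.1 applies, and $\|\delta_\rho\|^2\le4n\rho^3$ on $\Gamma$. Averaging over all $i$ and $x\in\Gamma$, we find a coordinate line with

$$\sum_{s=0}^3\delta_\rho^{(i)}(x[i,s])^2\le16\rho^3.$$

On this line, $d_\rho(i,x)\le5\rho$ by (24). Since $2\tanh1-\tanh2>\frac12$, inequality (23) with $s=0$ gives

$$50\rho^{3/2}=\tfrac12\rho a\le2(5\rho)^{3/2}+4\sqrt6\,\rho^{3/2}<33\rho^{3/2},$$

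a contradiction. $\square$

### 5.3 Functions

A potential yields an approximation of the *values* of $\rho f_a$. We show that the errors in different coordinates must then add up.

**Theorem 5.2** *Every proper set-limited function for $Q_{a,T}$ has $\varkappa\ge10^{-8}na^3$. The same bound holds for the parameter of every self-concordant barrier.*

*Proof* Let $F$ be a proper $\varkappa$-set-limited function, and put $\rho=(a/600)^2$. If the bound fails, then

$$\varkappa<\tfrac1{96}\,n\rho a. \tag{25}$$

Lemma 5.1 then applies to $V=\nabla F$ with any $\sigma\in[\rho,2\rho]$ in place of $\rho$. Define

$$\Phi_\sigma(x)=F(\tau_\sigma(x),x)+\sigma\tau_\sigma(x).$$

Then $\nabla\Phi_\sigma=U_\sigma$ and $\frac\partial{\partial\sigma}\Phi_\sigma=\tau_\sigma$. This is the only place where the potential is used. By (20), on $[0,3]^n$ we have

$$\Psi:=\Phi_{2\rho}-\Phi_\rho-\rho f_a=\int_\rho^{2\rho}(\tau_\sigma-f_a)\,d\sigma\in[0,\varkappa]. \tag{26}$$

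Consider the third differences

$$\Delta_i\psi(x)=\psi(x[i,3])-3\psi(x[i,2])+3\psi(x[i,1])-\psi(x[i,0]).$$

They vanish on quadratic functions, and $\ell(3)-3\ell(2)+3\ell(1)=-0.364\ldots$ Integrating (23) over $s\in[0,1]$ bounds the third difference of $\Phi_\sigma$. Thus

$$-\Delta_if_a(x)\ge\frac a3,\qquad|\Delta_i\Phi_\sigma(x)|\le2\,d_\sigma(i,x)^{3/2}. \tag{27}$$

For $|\lambda|\le\frac1{12}$, let $x\in\Gamma$ be random, with independent coordinates taking the values $0,1,2,3$ with probabilities

$$\tfrac14-\lambda,\qquad\tfrac14+3\lambda,\qquad\tfrac14-3\lambda,\qquad\tfrac14+\lambda.$$

Put $m(\lambda)=\mathbf E_\lambda\Psi(x)$. By the product rule,

$$m'(\lambda)=\sum_{i=1}^n\mathbf E_\lambda\Delta_i\Psi(x). \tag{28}$$

Each of the values $s\in\{0,3\}$ has probability at least $\frac16$. For these $s$, independence gives

$$\frac1n\sum_i\mathbf E_\lambda\,\delta_\sigma^{(i)}(x[i,s])^2\le\frac6n\,\mathbf E_\lambda\|\delta_\sigma(x)\|^2\overset{(21)}\le\frac{24\sigma\varkappa}n\overset{(25)}\le\frac{\sigma^2}4.$$

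By (24) and the triangle inequality in $L_2$, we get $\frac1n\sum_i\mathbf E_\lambda d_\sigma(i,x)^2\le(5\sigma)^2$. Hence, by (27) and Jensen's inequality,

$$\sum_i\mathbf E_\lambda|\Delta_i\Phi_\sigma(x)|\le2n(5\sigma)^{3/2}.$$

Use this bound for $\sigma=\rho$ and $\sigma=2\rho$. Since $2(5^{3/2}+10^{3/2})<86$, relations (26)–(28) yield

$$m'(\lambda)\ge n\rho\Big(\frac a3-86\sqrt\rho\Big)\ge\frac{n\rho a}6.$$

Therefore $\varkappa\ge m(\frac1{12})-m(-\frac1{12})\ge\frac1{36}n\rho a$, which contradicts (25). The statement for barriers follows, since they satisfy (2) with $\varkappa=\nu$. $\square$

### 5.4 The Cost of a Potential

**Corollary 5.1** *For $a=n^{-1/4}$ and $T=16n$, the convex body $Q_{a,T}\subset\mathbb R^{n+1}$ has a proper $33$-set-limited operator. Every proper set-limited function and every self-concordant barrier for this body has parameter at least $10^{-8}n^{1/4}$.*

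*Proof* Here $\chi=1$, so Theorem 4.1 gives an operator for the epigraph with $\varkappa=32$. Add the gradient of the $1$-self-concordant barrier $-\ln(T-\tau)$. The lower bound is Theorem 5.2. $\square$

Denote by $\varkappa_{\rm op}(f)$, $\varkappa_{\rm fn}(f)$ and $\nu(f)$ the infima of the parameters of proper set-limited operators, proper set-limited functions, and self-concordant barriers for $\mathcal E_f$. They satisfy $\varkappa_{\rm op}(f)\le\varkappa_{\rm fn}(f)\le\nu(f)$.

**Corollary 5.2** *For $1\le\chi\le\sqrt n$, with absolute constants in $\Theta(\cdot)$,*

$$\sup_{f\in\mathcal F_n(\chi)}\varkappa_{\rm op}(f)=\Theta(\chi^2),$$

*while the suprema of $\varkappa_{\rm fn}(f)$ and $\nu(f)$ over $\mathcal F_n(\chi)$ are both $\Theta(\chi^{3/2}n^{1/4})$.*

*Proof* The upper bounds are Theorems 4.1 and 4.2. For the lower bounds, take $T=\infty$ and $a=\chi^{1/2}n^{-1/4}\le1$ in Theorems 5.1 and 5.2. Then $f_a\in\mathcal F_n(\chi)$, $na^4=\chi^2$, and $na^3=\chi^{3/2}n^{1/4}$. $\square$

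The two orders meet at $\chi=\sqrt n$, where they reach the order of the universal bound [3]. We do not know whether other convex sets in $\mathbb R^n$ admit a ratio of larger order than $n^{1/4}$.

## References

1. Bubeck, S., Cohen, M.B., Lee, Y.T., Li, Y.: An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In: Proc. 50th ACM STOC, pp. 1130–1137 (2018)
2. Hildebrand, R.: A lower bound on the barrier parameter of barriers for convex cones. Math. Program. **142**, 311–329 (2013)
3. Lee, Y.T., Yue, M.-C.: Universal barrier is $n$-self-concordant. Math. Oper. Res. **46**(3), 1129–1148 (2021)
4. Lindeberg, J.W.: Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Math. Z. **15**, 211–225 (1922)
5. Moreau, J.-J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France **93**, 273–299 (1965)
6. Nemirovskii, A.S., Semenov, S.M.: On polynomial approximation of functions on Hilbert space. Math. USSR-Sb. **21**, 255–277 (1973)
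7. Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
8. Nesterov, Yu.: Set-limited functions and polynomial-time interior-point methods. J. Optim. Theory Appl. (2023). doi:10.1007/s10957-023-02163-x
9. Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
10. Pirau, V., Hildebrand, R.: Improving the lower bound on the barrier parameter. arXiv:2612.13010 (2026)
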